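# Tuning Differentially Private Block Coordinate Descent on Convex Losses: A Fourth-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex utility bound of DP-SkGD, the private block coordinate method of Maranjyan, Sadiev and Richtárik (2024), depends on sampling probabilities and diagonal step sizes whose best values involve the unknown minimizer. We ask how closely any private algorithm can approach the optimally tuned bound. For a partition of $d$ coordinates into $b$ blocks, tuning either group of parameters alone can be matched within a factor $O(\sqrt{\log 2d})$. Tuning both cannot. Suppose that $\epsilon\le1$, $\delta\le c/n^2$ and $\log(1/\delta)\le c\min\{b,n\epsilon\}$ for a small constant $c$. On problems whose tuned bound is at most $B\sqrt{\log(1/\delta)}/(n\epsilon)$, we prove that the minimax excess risk is
$$
B\min\left\{\frac1{\sqrt{n\epsilon}},\ \frac{(b\log(1/\delta))^{1/4}}{n\epsilon}\right\}
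$$
up to a factor $O(\log^{3/4}2d)$, for every partition and all block Lipschitz constants. The upper bound uses an inefficient algorithm and extends to overlapping blocks. The lower bound rests on smooth convex problems with an $s$-sparse minimizer, on which the cost of approximate privacy in high dimension is linear in $s$, rather than $\sqrt s$, even if the output may be dense.

## 1 Introduction

A private coordinate method decides how much of its privacy budget each part of the model receives. DP-CD (Mangold et al., 2022) divides the budget evenly. DP-SkGD (Maranjyan et al., 2024) draws blocks of coordinates from an arbitrary distribution and uses a separate step size for each coordinate. When these choices fit the direction from the starting point to the solution, its guarantee improves on those of DP-CD and DP-SGD (Bassily et al., 2014) by a power of the dimension.

Maranjyan et al. observe that the best probabilities depend on the minimizer, and they use importance sampling instead. This leaves open how much of the ideal guarantee is within reach. One could spend part of the budget learning the parameters, adapt them during the run, or use a different algorithm.

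We answer this question for the convex case. For disjoint blocks, private mirror descent matches the ideal probabilities, or the ideal step sizes, up to a logarithmic factor. If both are ideal, every private algorithm falls short. For large datasets and inverse-polynomial $\delta\le c/n^2$, the gap is the fourth root of the number of blocks, up to logarithms.

## 2 Problem Formulation and Contributions

Given a dataset $D=(\ell_1,\dots,\ell_n)$ of convex losses on $\mathbb R^d$, we want to privately minimize
$$
f(w):=\frac1n\sum_{i=1}^n\ell_i(w).
$$
We write $w^\star$ for a minimizer and $f^\star=f(w^\star)$, and we place the starting point at the origin. Logarithms are natural, and
$$
\lambda:=\log(1/\delta),\qquad \Lambda:=\log(2d).
$$

The convex guarantee of DP-SkGD has the form $\Phi_{q,\mathbf M}(w^\star)\sqrt\lambda/(n\epsilon)$. Here $q$ is the sampling distribution and the diagonal matrix $\mathbf M$ sets the step sizes. Let $\Phi:=\inf_{q,\mathbf M}\Phi_{q,\mathbf M}$. We study
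$$
\mathcal R(B):=\inf_{\mathcal A}\ \sup_{D}\ \mathbb E\left[f(\mathcal A(D))-f^\star\right].
$$
The infimum is over all $(\epsilon,\delta)$-differentially private algorithms. The supremum is over datasets satisfying Assumption 3.1 for which $f$ has a minimizer with $\Phi(w^\star)\le B$. The algorithm knows $B$ and has unlimited computation. We call the ratio of $\mathcal R(B)$ to $B\sqrt\lambda/(n\epsilon)$ the *price of tuning*.

### 2.1 Summary of Contributions

- In Section 4.1, we compute $\Phi$. For a partition it is a weighted $\ell_{2/3}$ quasi-norm over blocks, so its unit ball is not convex.
- In Section 4.2, we prove the lower bound on $\mathcal R(B)$. Its core is a lower bound for convex problems with sparse minimizers (Theorem 4.3).
- In Section 4.3, we give an algorithm that matches this lower bound within $O(\Lambda^{3/4})$. We also show that, for partitions, a polynomial price arises only when both groups of parameters are tuned.
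- In Section 4.4, we determine the price, up to the same factor and for large $n$, when any $\tau$ coordinates may be sampled together under a common Lipschitz constant.

## 3 Preliminaries and Assumptions

### 3.1 Norms

We write $\|\cdot\|$ for the Euclidean norm, and $\|w\|_{\mathbf M}^2=\sum_jM_jw_j^2$ for a positive diagonal matrix $\mathbf M$. The restriction of $w$ to $U\subseteq[d]$ is $w_U$, and $w(U):=\sum_{j\in U}w_j$. A vector is $s$-sparse if it has at most $s$ nonzero entries.

### 3.2 Random Sets

Fix a family $\mathcal U$ of $b$ nonempty sets, called blocks, that covers $[d]$. Fix constants $L_U>0$ for $U\in\mathcal U$, and put $\bar b:=\min\{b,d\}$. A *sampling* is a probability vector $q$ on $\mathcal U$. Define
$$
p_j:=\sum_{U\ni j}q_U,\qquad \nu_j:=\sum_{U\ni j}q_UL_U^2,\qquad a_j(q):=\sum_{U\ni j}\frac{q_U}{L_U^2}.
$$
The sampling is *proper* if every $p_j$ is positive. In that case we set $\mathbf P:=\mathrm{Diag}(p_1,\dots,p_d)$ and
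$$
N_q(w):=\sum_{j=1}^d\frac{|w_j|}{\sqrt{a_j(q)}}.
$$

### 3.3 Assumptions

**Assumption 3.1.** Each loss $\ell$ is convex and differentiable, and $\|(\nabla\ell(w))_U\|\le L_U$ for all $w\in\mathbb R^d$ and $U\in\mathcal U$.

This is the gradient form of the component Lipschitzness of Maranjyan et al. (2024). They also require $f$ to be $\mathbf M$-smooth, that is,
$$
f(w)\le f(v)+\langle\nabla f(v),w-v\rangle+\tfrac12\|w-v\|_{\mathbf M}^2\quad\text{for all }v,w.
$$
When $\mathbf M=\beta\mathbf I$ we say $\beta$-smooth. Our hard instances are smooth, and our upper bounds do not use smoothness.

### 3.4 Differential Privacy (DP)

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$
\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta
$$
for all events $E$ and all datasets $D,D'$ that differ in one record. Throughout, $0<\epsilon\le1$ and $0<\delta<1/3$. We use basic composition and two other standard facts (Dwork and Roth, 2014).

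- **Group privacy.** If $D$ and $D'$ differ in at most $r$ records, then $\mathbb P(\mathcal A(D)\in E)\le e^{r\epsilon}\left(\mathbb P(\mathcal A(D')\in E)+r\delta\right)$.
- **Exponential mechanism** (McSherry and Talwar, 2007). Let $F$ be a score on a finite set $V$ that changes by at most $\Delta$ when one record changes. Drawing $x$ with probability proportional to $e^{-\epsilon F(x)/(2\Delta)}$ is $(\epsilon,0)$-DP, and $\mathbb EF(x)\le\min F+2\Delta\log|V|/\epsilon$.

## 4 The Price of Tuning

### 4.1 The Tuned Bound

Let $q$ be proper and let $f$ be $\mathbf M$-smooth. Maranjyan et al. (2024, Theorem 4.2) show that DP-SkGD, with step sizes $\mathbf P\mathbf M^{-1}$ and a suitable number of iterations, has expected excess risk $O(\Phi_{q,\mathbf M}(w^\star)\sqrt\lambda/(n\epsilon))$, where
$$
\Phi_{q,\mathbf M}(w):=\Sigma\,\|w\|_{\mathbf M\mathbf P^{-1}},\qquad \Sigma^2:=\sum_{j=1}^d\frac{\nu_j}{p_jM_j}.
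$$
Multiplying $\mathbf M$ by a scalar leaves $\Phi_{q,\mathbf M}$ unchanged, and a smooth $f$ is smooth with respect to a large multiple of any positive diagonal matrix. So every shape of $\mathbf M$ is available. The infimum $\Phi$ over proper $q$ and positive diagonal $\mathbf M$ is therefore the limit of what this guarantee can give.

**Lemma 4.1** (Proof in Appendix A). *For every proper sampling $q$,*
$$
\inf_{\mathbf M}\Phi_{q,\mathbf M}(w)=\sum_{j=1}^d\frac{\sqrt{\nu_j}}{p_j}|w_j|\ \ge\ N_q(w).
$$
*If $\mathcal U$ is a partition $A_1,\dots,A_b$ with constants $L_1,\dots,L_b$, then*
$$
\Phi(w)=\Big(\sum_{i=1}^b\big(L_i\|w_{A_i}\|_1\big)^{2/3}\Big)^{3/2}.
$$

For example, take single coordinates with $L_j=1$, and let $w^\star$ have $s$ nonzero entries, each equal to $1/s$. Uniform sampling with $\mathbf M=\mathbf I$ gives $d/\sqrt s$. Tuning $q$ alone or $\mathbf M$ alone gives $\sqrt d$. Tuning both gives $\sqrt s$, with no dependence on the dimension.

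### 4.2 Lower Bounds

**Theorem 4.2** (Proof in Appendix B.2). *There is an absolute constant $c>0$ with the following property. Let $\mathcal U$ be a partition into $b$ blocks with arbitrary constants $L_i>0$. Let $\delta\le c/n^2$ and $\lambda\le c\min\{b,n\epsilon\}$. Then*
$$
\mathcal R(B)\ \ge\ cB\min\left\{\frac1{\sqrt{n\epsilon}},\ \frac{(b\lambda)^{1/4}}{n\epsilon}\right\}.\tag{1}
$$
*If also $(n\epsilon)^3\le b\le e^{n\epsilon}$, then $\mathcal R(B)\ge cB\sqrt{\log b/(n\epsilon)}$.*

*Both bounds hold already for smooth losses. For any prescribed $\mathbf M$, bound (1) holds for $\mathbf M$-smooth $f$ once $n\epsilon\ge L_{\max}^2b^{7/4}\lambda^{3/4}/(cBM_{\min})$.*

Under these assumptions, the price of tuning is $\Omega((b/\lambda)^{1/4})$ when $n\epsilon\ge\sqrt{b\lambda}$. For smaller $n$, the rate degrades from $1/(n\epsilon)$ to $1/\sqrt{n\epsilon}$. The theorem follows from a statement that does not mention blocks.

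**Theorem 4.3** (Proof in Appendix B.1). *Let $c_0=2^{-32}$ and $\delta\le c_0/n^2$. Let $b\ge1$ and $s\ge16$ be integers, and let $k$ satisfy*
$$
10\lambda\le k\le\min\left\{n\epsilon,\ c_0\sqrt{b\lambda},\ c_0s\log\frac{b\lambda}{k^2}\right\}.
$$
*For every $(\epsilon,\delta)$-DP algorithm $\mathcal A$ with outputs in $\mathbb R^b$, there is a dataset $D$ such that:*

1. *every loss is nonnegative, convex and smooth, with $\|\nabla\ell\|_\infty\le1$;*
2. *all losses vanish at a common $s$-sparse probability vector;*
3. *$f$ is $16bk/(n\epsilon)$-smooth;*
4. *$\mathbb E[f(\mathcal A(D))-f^\star]\ge k/(3200\,n\epsilon)$.*

In particular, if $\lambda\le c\min\{s,b,n\epsilon\}$, the error is
$$
\Omega\big(\min\{n\epsilon,\ s,\ \sqrt{b\lambda}\}/(n\epsilon)\big).
$$
Up to logarithms, the three terms are attained by returning zero, by the exponential mechanism on a grid of sparse vectors, and by Lemma C.1, which ignores sparsity. If the support were known, Lemma C.1 would give $\sqrt{s\lambda}$ in place of $s$.

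**Idea of the proof.** Convexity obstructs a direct reduction from selecting one of exponentially many sparse vectors, because an algorithm can average candidates instead of selecting one. We therefore give each user two secrets: a random subset of a large code of sparse vectors, and a random set of forbidden coordinates. The user's loss is the distance to the convex hull of their codewords that avoid the forbidden coordinates.

A concentrated output overlaps with few codewords, so it can be accurate only by revealing a codeword that the user holds. A spread-out output must avoid many forbidden coordinates, which a fingerprinting score detects.

### 4.3 Utility Guarantees

**Theorem 4.4** (Proof in Appendix C.1). *Let $\mathcal U$ be any family of blocks, possibly overlapping, and let $\lambda\le\bar b$. Then, for an absolute constant $C$,*
$$
\mathcal R(B)\ \le\ CB\min\left\{\sqrt{\frac{\Lambda}{n\epsilon}},\ \frac{(\bar b\lambda)^{1/4}\Lambda^{3/4}}{n\epsilon}\right\}.
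$$

The algorithm privately selects increasingly fine sparse approximations, then selects a sampling, and then solves the remaining convex problem. It is not computationally efficient.

A partition has $\bar b=b$, so Theorems 4.2 and 4.4 agree within $O(\Lambda^{3/4})$. For single coordinates with $(n\epsilon)^3\le d\le e^{n\epsilon}$, under the assumptions of Theorem 4.2, they agree within a constant:
$$
\mathcal R(B)=\Theta\big(B\sqrt{\log d/(n\epsilon)}\big).
$$

If only one group of parameters is tuned, the promise on $w^\star$ is convex and noisy mirror descent suffices.

**Proposition 4.5** (Proof in Appendix C.2). *Suppose that either*

- *(a) $\inf_{\mathbf M}\Phi_{q,\mathbf M}(w^\star)\le B$ for a given proper $q$, or*
- *(b) $\mathcal U$ is a partition and $\inf_q\Phi_{q,\mathbf M}(w^\star)\le B$ for a given $\mathbf M$.*

*Then an $(\epsilon,\delta)$-DP method using $\lceil n^2\epsilon^2/\lambda\rceil$ full gradients of $f$ has expected excess risk at most $6B\sqrt{\lambda\Lambda}/(n\epsilon)$.*

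### 4.4 Sampling Sets of a Fixed Size

The next family supports nice sampling and all its nonuniform variants.

**Corollary 4.6** (Proof in Appendix C.3). *Let $\mathcal U$ consist of all subsets of size $\tau$, where $1\le\tau<d$, with a common constant $L$. Let $\delta\le c/n^2$, $\lambda\le cd$ and $n\epsilon\ge\sqrt{d\lambda}$. Then, up to a factor $O(\Lambda^{3/4})$, the price of tuning equals $\min\{(d/\lambda)^{1/4},\sqrt{d/\tau}\}$.*

**Table 1.** Minimax risk divided by $B\sqrt\lambda/(n\epsilon)$, up to constants. We take $n\epsilon\ge\sqrt{\bar b\lambda}$, and the assumptions of the corresponding statements apply.

| Tuned | Blocks | Lower bound | Upper bound |
|---|---|---|---|
| $\mathbf M$ | any | – | $\Lambda^{1/2}$ |
| $q$ | partition | – | $\Lambda^{1/2}$ |
| both | partition | $(b/\lambda)^{1/4}$ | lower bound $\times\,\Lambda^{3/4}$ |
| both | all $\tau$-sets | $\min\{(d/\lambda)^{1/4},\sqrt{d/\tau}\}$ | lower bound $\times\,\Lambda^{3/4}$ |
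| both | any | – | $(\bar b/\lambda)^{1/4}\Lambda^{3/4}$ |

### 4.5 Comparison

**Private coordinate descent.** Mangold et al. (2022) prove a lower bound of order $\sqrt d\,\|L\|\,\|w^\star\|/(n\epsilon)$ for composite problems with balanced coordinate constants. It does not restrict the minimizer to be sparse. The greedy method of Mangold et al. (2023) can benefit from sparse solutions, at rates that depend on smoothness or strong convexity. This is consistent with Theorem 4.3, whose smoothness constant grows with the dimension.

**Sparse problems.** The lower bounds for top-$s$ selection (Steinke and Ullman, 2017) and sparse mean estimation (Cai et al., 2021) correspond to an error of order $\sqrt s/(n\epsilon)$ per selected coordinate, up to logarithms. A packing argument gives linear dependence on $s$, but only when $\delta$ is exponentially small in $s$. Theorem 4.3 gives linear dependence for inverse-polynomial $\delta$ and unrestricted outputs. We are not aware of an earlier bound of this kind.

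**Tuning and adaptivity.** Liu and Talwar (2019) and Papernot and Steinke (2022) choose among private runs with little extra privacy loss, although the noise in the scores still affects utility. Theorem 4.2 applies to all such procedures. Carmon and Hinder (2024) study a price of adaptivity to scalar parameters without privacy.

The closest work in spirit concerns private mean estimation with unknown covariance. Dagan et al. (2024) treat large and small variances separately and obtain a sample complexity with a $d^{1/4}$ term. Gaucher et al. (2026) prove that dependence on the dimension is necessary there. In their setting the geometry of the data is unknown. Here the gradient constraints are public, and the unknown geometry is that of the solution.

**Techniques.** Lemma B.2 is a variant of the fingerprinting arguments of Tardos (2008) and Dwork et al. (2015). Its constant columns play the role of the padding in Bun et al. (2014) and Peter et al. (2024). The replication of records comes from Steinke and Ullman (2016). Tracing by random keys goes back to Chor et al. (1994), and Feldman (2016) indexes convex losses by random subsets of a large code. Event $\mathcal G$ in Lemma B.1 is a form of list recovery (Guruswami and Indyk, 2001). Our contribution is to combine the two tracing mechanisms in one convex problem that has a sparse exact minimizer.

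Lemma C.1 is a version of private mirror descent (Talwar et al., 2014; Asi et al., 2021). Theorem 4.4 also draws on private support selection (Kifer et al., 2012) and private chaining (Błasiok et al., 2019).

## 5 Conclusion and Future Work

For partitions in the regime of Theorem 4.2, the optimally tuned convex guarantee of DP-SkGD cannot be reached privately without information about the solution. We determined the shortfall up to a factor $O(\Lambda^{3/4})$.

Closing this factor remains open, as does finding the price for every overlapping family. We have not addressed what efficient algorithms can achieve when both groups of parameters are tuned, or the effect of strong convexity. No attempt was made to optimize constants.

## Appendix A: Proof of Lemma 4.1

By Cauchy–Schwarz,
$$
\Phi_{q,\mathbf M}(w)^2=\Big(\sum_j\frac{\nu_j}{p_jM_j}\Big)\Big(\sum_j\frac{M_jw_j^2}{p_j}\Big)\ge\Big(\sum_j\frac{\sqrt{\nu_j}}{p_j}|w_j|\Big)^2.
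$$
Equality is approached with $M_j=\sqrt{\nu_j}/(|w_j|+\eta)$ as $\eta\downarrow0$. Cauchy–Schwarz also gives $p_j^2\le\nu_ja_j(q)$, which proves the comparison with $N_q$.

For a partition, the infimum over $\mathbf M$ equals $\sum_iy_i/\sqrt{q_i}$, where $y_i=L_i\|w_{A_i}\|_1$. Hölder's inequality gives
$$
\sum_iy_i^{2/3}\le\Big(\sum_i\frac{y_i}{\sqrt{q_i}}\Big)^{2/3}\Big(\sum_iq_i\Big)^{1/3}.
$$
Equality is approached with $q_i\propto(y_i+\eta)^{2/3}$. ∎

## Appendix B: Proof of the Lower Bounds

### B.1 Proof of Theorem 4.3

**Parameters.** Set
$$
m=\Big\lfloor\frac k\lambda\Big\rfloor,\quad r=\Big\lfloor\frac\lambda{8\epsilon}\Big\rfloor,\quad h=\big\lceil(400m)^2\lambda\big\rceil,\quad\kappa=\frac bh,\quad J=\big\lceil\kappa^{s/8}\big\rceil.
$$
The hypotheses give $\lambda\ge22$, $m\ge10$, and
$$
\frac k{32\epsilon}\le mr\le\frac k{8\epsilon}\le n,\qquad h\le\frac{2\cdot10^5k^2}\lambda\le\frac1\delta,\qquad\kappa\ge\frac{\sqrt{b\lambda}}k\ge2^{32}.\tag{2}
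$$
In particular $\kappa^{1/16}\ge4$ and $k\le2c_0s\log\kappa$. Hence
$$
\delta^{2m}\ge e^{-2k}\ge\kappa^{-s/32}.\tag{3}
$$

**Construction.** There are $m$ users. Draw the following three collections independently of each other.

- *Code.* Draw $J$ independent uniform words from $[b]^s$, indexed by $\alpha\in[J]$. Let $u^\alpha\in\mathbb R^b$ be the empirical distribution of the letters of word $\alpha$. It is an $s$-sparse probability vector.
- *Keys.* Draw independent $Y_{i\alpha}\sim\mathrm{Bernoulli}(\delta^2)$ for $i\in[m]$ and $\alpha\in[J]$.
- *Forbidden coordinates.* Independently for each $j\in[b]$, let $v_j=0$ with probability $1/2$, and let $v_j$ be uniform on $(0,1)$ otherwise. Given $v$, draw independent $X_{ij}\sim\mathrm{Bernoulli}(v_j^2)$ for $i\in[m]$.

Define
$$
Q_i:=\mathrm{conv}\left\{u^\alpha:\ Y_{i\alpha}=1,\ \text{and }X_{ij}=0\text{ for all }j\in\mathrm{supp}\,u^\alpha\right\}.
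$$
If $Q_i$ is empty, user $i$ has the zero loss. Otherwise, let $g_i(w)$ be the $\ell_1$ distance from $w$ to $Q_i$, and give user $i$ the Moreau envelope
$$
\psi_i(w):=\min_x\Big\{g_i(w-x)+\frac{125b}2\|x\|^2\Big\}.
$$
This function is convex and $125b$-smooth. It is $1$-Lipschitz in $\ell_1$, being an infimum of such functions. Since $g_i$ is $\sqrt b$-Lipschitz in the Euclidean norm,
$$
\max\{0,\ g_i-0.004\}\le\psi_i\le g_i.\tag{4}
$$

The dataset $D$ contains $r$ copies of each user's loss and $n-mr$ zero losses. Properties 1 and 3 always hold, the latter because $125b\,mr/n\le16bk/(n\epsilon)$. We need two lemmas.

**Lemma B.1** (Proof in Appendix B.3). *Let $\mathcal G$ be the event that, for every $H\subseteq[b]$ with $|H|\le h$, fewer than $h$ indices $\alpha$ satisfy $u^\alpha(H)\ge1/4$. Let $\mathcal E$ be the event that $\mathcal G$ holds and some $u^\alpha$ belongs to every $Q_i$. Then $\mathbb P(\mathcal E)\ge1-10^{-3}$.*

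Define $W_{ij}:=(1+v_j)(v_j-X_{ij}/v_j)$ if $v_j>0$, and $W_{ij}:=0$ otherwise. Directly from the definition,
$$
W_{ij}\le2,\qquad\mathbb E[W_{ij}\mid v]=0,\qquad\mathbb E[W_{ij}^2\mid v]\le4.\tag{5}
$$

**Lemma B.2** (Proof in Appendix B.3). *Fix $j$ and let $\bar X_j=\frac1m\sum_iX_{ij}$. If $m\ge10$, then every nonnegative function $\phi$ of $(X_{1j},\dots,X_{mj})$ satisfies*
$$
\mathbb E\Big[\phi\sum_{i=1}^mW_{ij}\Big]\ge\frac18\,\mathbb E\phi-\frac52\,\mathbb E[\phi\bar X_j].
$$

**Step 1: split the output.** Let $\hat w=\mathcal A(D)$. Let $z=\hat w^+/\|\hat w^+\|_1$, where $\hat w^+$ is the positive part, and let $z$ be uniform if $\hat w^+=0$. This is an $\ell_1$-nearest probability vector to $\hat w$. So $g_i(z)\le2g_i(\hat w)$ whenever $Q_i$ is nonempty.

Put $\rho_i=g_i(z)$, with $\rho_i=2$ if $Q_i$ is empty, and let $\bar\rho=\frac1m\sum_i\rho_i\le2$. Define
$$
H:=\{j:z_j>1/h\},\qquad\phi_j:=z_j\mathbf 1\{j\notin H\},\qquad Z_i:=\sum_j\phi_jW_{ij}.
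$$
Then $|H|\le h$, $0\le\phi_j\le1/h$, $\sum_j\phi_j^2\le1/h$ and $Z_i\le2$.

**Step 2: privacy makes two events rare.** For each user $i$, consider the events
$$
E_i:=\mathcal G\cap\{\exists\alpha:\ u^\alpha(H)\ge1/4,\ Y_{i\alpha}=1\},\qquad E_i':=\Big\{Z_i>\frac1{100m}\Big\}.
$$
First compute $H$ and $\phi$ from $\mathcal A(D_{-i})$, where $D_{-i}$ replaces the $r$ records of user $i$ by zero losses. Given the code and $v$, this output is independent of the $i$-th rows of $X$ and $Y$. A union bound and (2) show that $E_i$ has probability at most $h\delta^2\le\delta$.

For $E_i'$, take $\gamma=h/(800m)$, so that $\gamma\phi_jW_{ij}\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, (5) gives $\mathbb Ee^{\gamma Z_i}\le e^{4\gamma^2/h}$. So $E_i'$ has probability at most
$$
\exp\Big(-\frac\gamma{100m}+\frac{4\gamma^2}h\Big)=\exp\Big(-\frac h{(400m)^2}\Big)\le\delta.
$$

Once the code, $v$, $X$ and $Y$ are fixed, each event is a fixed set of outputs. Apply group privacy to $D$ and $D_{-i}$, and average over these variables. For the actual output $\mathcal A(D)$, we obtain
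$$
\max\{\mathbb P(E_i),\mathbb P(E_i')\}\le e^{r\epsilon}(1+r)\delta\le2r\delta^{7/8}\le\frac{10^{-3}}m.\tag{6}
$$
The last step uses $mr\le n\le\delta^{-1/2}$ and $\delta\le2^{-32}$.

**Step 3: an accurate output is spread out.** On $\mathcal G\setminus E_i$, every $x\in Q_i$ has $x(H)<1/4$. Hence $z(H)\le1/4+\rho_i$, which also holds if $Q_i$ is empty. Averaging over $i$ and using (6) and Lemma B.1, we get
$$
\mathbb E\sum_j\phi_j=1-\mathbb E\,z(H)\ge0.74-\mathbb E\bar\rho.\tag{7}
$$

**Step 4: a spread-out output is inaccurate.** Points of $Q_i$ vanish wherever $X_{ij}=1$. Therefore $\sum_jX_{ij}z_j\le\rho_i$, and so $\sum_j\phi_j\bar X_j\le\bar\rho$.

The dataset depends on $v_j$ only through column $j$ of $X$. We may thus apply Lemma B.2 to the conditional expectation of $\phi_j$ given that column. Summing over $j$ and using (7),
$$
\mathbb E\sum_iZ_i\ge\frac18\left(0.74-\mathbb E\bar\rho\right)-\frac52\,\mathbb E\bar\rho.
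$$
On the other hand, $Z_i\le2$ and (6) give $\mathbb E\sum_iZ_i\le0.01+0.002$. Together these imply $\mathbb E\bar\rho\ge0.03$.

**Step 5: fix a dataset.** By Lemma B.1, $\mathbb E[\bar\rho\,\mathbf 1_{\mathcal E}]\ge0.028$. Step 1, (4) and (2) now give
$$
\mathbb E\left[f(\hat w)\mathbf 1_{\mathcal E}\right]\ge\frac{mr}n(0.014-0.004)\ge\frac k{3200\,n\epsilon}.
$$
On $\mathcal E$, property 2 holds and $f^\star=0$. Hence some dataset arising on $\mathcal E$ also has property 4. ∎

### B.2 Proof of Theorem 4.2

Take $c\le c_0^2/100$. Choose one coordinate $j_i$ in each block $A_i$. For an integer $s$ fixed below, put
$$
\theta=\frac B{\sqrt s},\qquad x(w)=\Big(\frac{L_iw_{j_i}}\theta\Big)_{i\in[b]}.
$$
Replace each loss $\ell$ of Theorem 4.3 by $w\mapsto\theta\,\ell(x(w))$. The new losses are smooth and satisfy Assumption 3.1.

Let $u$ be the common $s$-sparse zero of the original losses. The vector with $w^\star_{j_i}=\theta u_i/L_i$ and all other entries zero is a minimizer. By Lemma 4.1 and Hölder's inequality,
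$$
\Phi(w^\star)=\theta\Big(\sum_iu_i^{2/3}\Big)^{3/2}\le\theta\sqrt s=B.
$$
A private algorithm for the new problem, followed by the map $x$, is a private algorithm for the original one. So every pair $(k,s)$ allowed by Theorem 4.3 gives
$$
\mathcal R(B)\ge\frac{Bk}{3200\sqrt s\,n\epsilon}.\tag{8}
$$

For (1), take $k=\min\{n\epsilon,c_0\sqrt{b\lambda}\}$ and $s=\lceil k/c_0\rceil$. This pair is allowed because $k\ge10\lambda$ and $\log(b\lambda/k^2)\ge1$. The right side of (8) is then $\Omega(B\sqrt k/(n\epsilon))$. The new objective has smoothness constant at most
$$
\frac{L_{\max}^2}\theta\cdot\frac{16bk}{n\epsilon}=O\Big(\frac{L_{\max}^2b^{7/4}\lambda^{3/4}}{Bn\epsilon}\Big),
$$
which proves the claim about a prescribed $\mathbf M$.

Now suppose that $(n\epsilon)^3\le b\le e^{n\epsilon}$. Since $n\epsilon\ge1/c$, we have $c_0\sqrt{b\lambda}\ge n\epsilon$. Take $k=n\epsilon$, so that $\log(b\lambda/k^2)\ge\frac13\log b$. Then $s=\lceil3k/(c_0\log b)\rceil\ge16$ is allowed, and (8) is $\Omega(B\sqrt{\log b/(n\epsilon)})$. Decreasing $c$ absorbs the constants. ∎

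### B.3 Proof of Auxiliary Lemmas

**Proof of Lemma B.1.** For $\mathcal G$, it suffices to consider sets with $|H|=h$. A uniform word has at least $s/4$ letters in a fixed such $H$ with probability at most $2^s\kappa^{-s/4}$. The expected number of these words is therefore at most
$$
2\kappa^{s/8}\cdot2^s\kappa^{-s/4}\le4^s\kappa^{-s/8}\le\kappa^{-s/16}\le1/\kappa.
$$
Since $\binom Jh\le(eJ/h)^h$, the probability that there are $h$ or more is at most $(e/(\kappa h))^h$. There are at most $(e\kappa)^h$ choices of $H$, so $\mathbb P(\mathcal G^c)\le(e^2/h)^h$.

By Hoeffding's inequality, the set $\{j:v_j=0\}$ has at least $b/4$ elements, except with probability $e^{-b/8}$. Condition on such a $v$. No user forbids a coordinate of this set. By (3), each word independently has all its letters in this set, and $Y_{i\alpha}=1$ for every $i$, with probability at least
$$
4^{-s}\delta^{2m}\ge\kappa^{-3s/32}.
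$$
The probability that no word does so is at most $\exp(-\kappa^{s/32})\le e^{-\sqrt\kappa}$. The three failure probabilities sum to less than $10^{-3}$. ∎

**Proof of Lemma B.2.** Drop the index $j$. Let $S=\sum_iX_i$, and let $G(v)=\mathbb E[\phi\mid v]$, a polynomial that is nonnegative on $[0,1]$. For $v\in(0,1)$, differentiating the likelihood gives
$$
G'(v)=\mathbb E\Big[\phi\cdot\frac{2(S-mv^2)}{v(1-v^2)}\ \Big|\ v\Big].
$$
Since $\sum_iW_i=(1+v)(mv^2-S)/v$, it follows that
$$
\mathbb E\Big[\phi\sum_iW_i\ \Big|\ v\Big]=-\frac12\,\omega(v)G'(v),\qquad\omega(v):=(1+v)(1-v^2).
$$
We have $\omega(0)=1$, $\omega(1)=0$ and $\omega'(v)=1-2v-3v^2\ge\frac12-5v^2$. Also $\mathbb E\phi=\frac12G(0)+\frac12\int_0^1G$. Integration by parts yields
$$
\mathbb E\Big[\phi\sum_iW_i\Big]=\frac14\Big(G(0)+\int_0^1\omega'G\Big)\ge\frac14\,\mathbb E\phi-\frac52\,\mathbb E[v^2\phi].
$$

Given $v>0$, the variable $v^2$ has the $\mathrm{Beta}(1/2,1)$ distribution, so its posterior mean is $(S+1/2)/(m+3/2)$. The atom at zero only lowers this mean. Hence
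$$
\mathbb E[v^2\phi]\le\mathbb E[\phi\bar X]+\frac{\mathbb E\phi}{2m}.
$$
Finally, $5/(4m)\le1/8$ for $m\ge10$. ∎

## Appendix C: Proof of the Utility Guarantees

Let
$$
\|w\|_{\mathcal U}:=\max\{\langle g,w\rangle:\ \|g_U\|\le L_U\text{ for all }U\in\mathcal U\}.
$$
Every loss is $1$-Lipschitz in this norm. Put $l_j:=\min_{U\ni j}L_U$. Every feasible $g$ satisfies $|g_j|\le l_j$ and, for each sampling $q$,
$$
\sum_ja_j(q)g_j^2=\sum_Uq_U\frac{\|g_U\|^2}{L_U^2}\le1.\tag{9}
$$
Also $a_j(q)\le l_j^{-2}$. So, for proper $q$,
$$
\|w\|_{\mathcal U}^2\le\sum_j\frac{w_j^2}{a_j(q)},\qquad\|w\|_{\mathcal U}\le\sum_jl_j|w_j|\le N_q(w).\tag{10}
$$

We use three lemmas, all proved in Appendix C.4.

**Lemma C.1.** *Given a proper $q$, a center $x$ and a radius $\rho>0$, there is an $(\epsilon,\delta)$-DP method using $\lceil n^2\epsilon^2/\lambda\rceil$ gradients whose output $\hat w$ satisfies*
$$
\mathbb Ef(\hat w)\le\min_{N_q(y-x)\le\rho}f(y)+\frac{6\rho\sqrt{\lambda\Lambda}}{n\epsilon}.
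$$

**Lemma C.2.** *For an integer $1\le k\le d$, let $V_k$ be the set of $k$-sparse vectors $x$ with $l_jx_j\in k^{-2}\mathbb Z\cap[-1,1]$ for all $j$. Then $\log|V_k|\le3k\Lambda$. If $q$ is proper and $N_q(w)\le1$, then some $x\in V_k$ satisfies $\|w-x\|_{\mathcal U}\le2/\sqrt k$ and $N_q(w-x)\le1$.*

**Lemma C.3.** *There is a proper sampling $\bar q$ with $N_{\bar q}\le\sqrt{\bar b}\,N_q$ for all proper $q$. Moreover, for each integer $1\le k\le\bar b$ there is a set $\mathcal Q_k$ of proper samplings with $\log|\mathcal Q_k|\le k\Lambda$, such that every proper $q$ has a $q'\in\mathcal Q_k$ with $N_{q'}\le2\sqrt{\bar b/k}\,N_q$.*

### C.1 Proof of Theorem 4.4

By Lemma 4.1, some proper $q$, unknown to the algorithm, has $N_q(w^\star)\le2B$. After replacing each loss by $\ell(2Bw)/(2B)$, we may assume that $N_q(w^\star)\le1$. Put
$$
k_1=\frac{n\epsilon}\Lambda,\qquad k_2=\sqrt{\frac{\bar b\lambda}\Lambda},\qquad k_*=\min\{k_1,k_2\}.
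$$
Since $1<\lambda\le\bar b$, we have $\Lambda\ge1$ and $k_*\le\bar b$. We must achieve error $O(\Lambda\sqrt{k_*}/(n\epsilon))$.

If $k_*=k_1<1$, return $0$. By (10), the error is at most $1\le\Lambda\sqrt{k_1}/(n\epsilon)$. If $k_*=k_2<1$, apply Lemma C.1 with $\bar q$, center $0$ and radius $\sqrt{\bar b}$. The error is at most $6\Lambda k_2/(n\epsilon)$, which suffices. From now on $k_*\ge1$, and we let $k=2^T\in(k_*/2,k_*]$ for an integer $T\ge0$.

**Chains.** Put $x_{-1}=0$ and $\rho=2\sqrt{\bar b/k}$. A *chain* is a tuple $(x_0,\dots,x_T,q',y)$ such that
$$
x_t\in V_{2^t},\qquad\|x_t-x_{t-1}\|_{\mathcal U}\le5\cdot2^{-t/2}\qquad(0\le t\le T),
$$
$$
q'\in\mathcal Q_k,\qquad\|y-x_T\|_{\mathcal U}\le2/\sqrt k,\qquad N_{q'}(y-x_T)\le\rho.
$$
The set of chains does not depend on the data. For a prefix $\pi$ of a chain, let $F(\pi)$ be the minimum of $f(y)$ over all chains extending $\pi$. Lemmas C.2 and C.3 give a chain with $y=w^\star$, because $2+2\sqrt2<5$ and $\|w^\star\|_{\mathcal U}\le1$. Thus $F(\emptyset)=f^\star$.

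**Algorithm.**

1. For $t=0,\dots,T$, choose $x_t$ among the valid extensions of the current prefix. Use the exponential mechanism with score $F(x_0,\dots,x_t)-f(x_{t-1})$ and budget $\epsilon_t=2^{(t-T)/4}\epsilon/28$.
2. Choose $q'\in\mathcal Q_k$ by the exponential mechanism with score $F(x_0,\dots,x_T,q')-f(x_T)$ and budget $\epsilon/4$.
3. If $k_*=k_1$, return $x_T$. Otherwise, run the method of Lemma C.1 with $q'$, center $x_T$, radius $\rho$ and budget $(\epsilon/2,\delta)$.

**Privacy.** For every chain and every $t$,
$$
\|y-x_{t-1}\|_{\mathcal U}\le5\sum_{t'\ge t}2^{-t'/2}+2\cdot2^{-T/2}\le20\cdot2^{-t/2}.
$$
Changing one record changes $f(y)-f(x_{t-1})$ by at most $2\|y-x_{t-1}\|_{\mathcal U}/n$. The score at stage $t$ is a minimum of such differences over a set that does not depend on the data. So we may use sensitivity $40\cdot2^{-t/2}/n$. Likewise, we use sensitivity $4/(n\sqrt k)$ in step 2. Since $\sum_t\epsilon_t\le\epsilon/4$, composition shows that the algorithm is $(\epsilon,\delta)$-DP.

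**Utility.** The best extension of a prefix has the same value of $F$ as the prefix. Summing the errors of the exponential mechanisms gives
$$
\mathbb EF(x_0,\dots,x_T,q')-f^\star\le\sum_{t=0}^T\frac{240\cdot2^{t/2}\Lambda}{n\epsilon_t}+\frac{32\sqrt k\,\Lambda}{n\epsilon}=O\Big(\frac{\Lambda\sqrt k}{n\epsilon}\Big).
$$
If $k_*=k_1$, returning $x_T$ adds at most $2/\sqrt k\le3\Lambda\sqrt{k_1}/(n\epsilon)$. Otherwise, the ball used in step 3 contains every remaining choice of $y$. Lemma C.1 then adds at most
$$
\frac{12\rho\sqrt{\lambda\Lambda}}{n\epsilon}=\frac{24\Lambda k_2}{\sqrt k\,n\epsilon}\le\frac{34\Lambda\sqrt{k_2}}{n\epsilon}.
$$
In both cases the total error is $O(\Lambda\sqrt{k_*}/(n\epsilon))$. ∎

### C.2 Proof of Proposition 4.5

In case (a), Lemma 4.1 gives $N_q(w^\star)\le B$. Apply Lemma C.1 with center $0$ and radius $B$.

In case (b), $\Sigma^2=\sum_iL_i^2\sum_{j\in A_i}M_j^{-1}$ does not depend on the sampling. Let
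$$
q_i'=\frac{L_i^2}{\Sigma^2}\sum_{j\in A_i}M_j^{-1}.
$$
Two applications of Cauchy–Schwarz give, for every proper $q$,
$$
N_{q'}(w)=\sum_i\frac{L_i\|w_{A_i}\|_1}{\sqrt{q_i'}}\le\Sigma\sum_i\|w_{A_i}\|_{\mathbf M}\le\Phi_{q,\mathbf M}(w).
$$
So $N_{q'}(w^\star)\le B$, and Lemma C.1 applies with $q'$. ∎

### C.3 Proof of Corollary 4.6

Here $\bar b=d$, and Lemma 4.1 gives
$$
\Phi(w)=L\inf_q\sum_j\frac{|w_j|}{\sqrt{p_j}}\ge L\|w\|_1.
$$
Uniform sampling therefore has $N_q\le\sqrt{d/\tau}\,\Phi$. The upper bound follows from Lemma C.1 and Theorem 4.4.

For the lower bound, apply Theorem 4.3 in dimension $d$ with $k=c_0\sqrt{d\lambda}$ and $s=\lceil k/c_0\rceil$. Put $\theta=B/\sqrt{\max\{s,\tau\}}$, and replace each loss by $\theta\,\ell(Lw/(\theta\sqrt\tau))$. All partial derivatives are then at most $L/\sqrt\tau$ in absolute value, so Assumption 3.1 holds. There is an $s$-sparse minimizer with $\|w^\star\|_1=\theta\sqrt\tau/L$.

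Take a set that contains the support of $w^\star$ and has size between $\tau$ and $\max\{s,\tau\}$. The uniform distribution on its $\tau$-subsets is a limit of proper samplings. It has $p_j\ge\tau/\max\{s,\tau\}$ on the support of $w^\star$, so $\Phi(w^\star)\le B$. Consequently,
$$
\mathcal R(B)\ge\frac{\theta k}{3200\,n\epsilon}=\Omega\Big(\frac B{n\epsilon}\min\big\{(d\lambda)^{1/4},\sqrt{d\lambda/\tau}\big\}\Big).
$$
Dividing by $B\sqrt\lambda/(n\epsilon)$ gives the claim. ∎

### C.4 Proof of Auxiliary Lemmas

**Proof of Lemma C.1.** Substitute $y_j=x_j+\rho\sqrt{a_j(q)}\,u_j$, and let $\tilde f(u)=f(y)/\rho$. The feasible set becomes the unit $\ell_1$ ball. By (9), each transformed loss has gradients of Euclidean norm at most $1$. Set
$$
K=\Big\lceil\frac{n^2\epsilon^2}\lambda\Big\rceil,\qquad\sigma^2=\frac{12K\lambda}{n^2\epsilon^2},\qquad\gamma=\sqrt{\frac{2\Lambda}{K(1+\sigma^2)}}.
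$$
At time $t$, give each vertex $e\in\{\pm e_j\}$ the weight
$$
\exp\Big(-\gamma\sum_{t'<t}\langle g^{t'}+\eta^{t'},e\rangle\Big).
$$
Let $u^t$ be the weighted mean of the vertices, let $g^t=\nabla\tilde f(u^t)$, and draw $\eta^t\sim\mathcal N(0,\sigma^2\mathbf I)$. Return the point corresponding to the average of $u^0,\dots,u^{K-1}$.

Each gradient has sensitivity $2/n$. By Mironov (2017, Propositions 1 and 7), the run is $(\alpha,\alpha\epsilon^2/(6\lambda))$-Rényi DP for all $\alpha>1$. By Proposition 3 there, it is $(\epsilon',\delta)$-DP with $\epsilon'=\alpha\epsilon^2/(6\lambda)+\lambda/(\alpha-1)$. The best $\alpha$ gives $\epsilon'=\epsilon^2/(6\lambda)+2\epsilon/\sqrt6\le\epsilon$.

Let $\Psi_t$ be the logarithm of the total weight, so that $\Psi_0=\Lambda$. Jensen's inequality over $\eta^t$, followed by Hoeffding's lemma over the vertices, gives
$$
\mathbb E[\Psi_{t+1}-\Psi_t]\le-\gamma\,\mathbb E\langle g^t,u^t\rangle+\frac{\gamma^2(1+\sigma^2)}2.
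$$
For any fixed $u$ in the ball, $\mathbb E\Psi_K\ge-\gamma\sum_t\mathbb E\langle g^t,u\rangle$. Therefore
$$
\frac1K\sum_t\mathbb E\langle g^t,u^t-u\rangle\le\frac\Lambda{\gamma K}+\frac{\gamma(1+\sigma^2)}2\le\frac{\sqrt{26\lambda\Lambda}}{n\epsilon}.
$$
Convexity of $\tilde f$ and multiplication by $\rho$ finish the proof. ∎

**Proof of Lemma C.2.** We have $|V_k|\le(3k^2d)^k\le(2d)^{3k}$.

The numbers $|w_j|/\sqrt{a_j(q)}$ sum to at most $1$. Keep the coordinates of $w$ corresponding to the $k$ largest. The remaining numbers are each at most $1/k$, so their squares sum to at most $1/k$. By (10), the discarded part of $w$ has $\mathcal U$-norm at most $1/\sqrt k$.

Each kept value $l_jw_j$ lies in $[-1,1]$, again by (10). Round it toward zero to a multiple of $k^{-2}$, which adds at most $1/k$ in $\mathcal U$-norm. The resulting $x\in V_k$ satisfies $|w_j-x_j|\le|w_j|$ for all $j$, so $N_q(w-x)\le1$. ∎

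**Proof of Lemma C.3.** We first construct a proper $\bar q$ and a linear map $\xi$ from samplings to $\mathbb R_+^{\bar b}$ with three properties:

- $\|\xi(q)\|_1\le1$ for every $q$;
- every entry of $\xi(\bar q)$ equals $1/\bar b$;
- each $a_j(q)$ is a fixed nonnegative combination of the entries of $\xi(q)$.

If $b\le d$, take $\xi(q)=q$ and let $\bar q$ be uniform. Otherwise, let $\bar q$ maximize $\sum_j\log a_j(q)$. This sampling is proper, and first-order optimality gives $\sum_ja_j(q)/a_j(\bar q)\le d$ for every $q$. In this case take $\xi_j(q)=a_j(q)/(d\,a_j(\bar q))$.

In both cases $\xi(\bar q)\ge\xi(q)/\bar b$ entrywise, which proves the first claim.

The vector $\lfloor k\xi(q)\rfloor$ has nonnegative integer entries with sum at most $k$. It therefore takes at most $(\bar b+1)^k\le(2d)^k$ values. For each value that occurs, choose one sampling $q^\circ$ realizing it, and put $q'=(q^\circ+\bar q)/2$ in $\mathcal Q_k$.

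Let $q'$ be the element associated with $q$. If $k\xi_i(q)\ge1$, then $\xi_i(q^\circ)\ge\xi_i(q)/2$, and so $\xi_i(q')\ge\xi_i(q)/4$. Otherwise, $\xi_i(q')\ge1/(2\bar b)\ge k\xi_i(q)/(2\bar b)$. Hence $a_j(q')\ge k\,a_j(q)/(4\bar b)$ for every $j$, which proves the second claim. ∎
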